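# An Order Barrier for Accelerated Convex Optimization via Hamiltonian Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a Hamiltonian trajectory and restarting from rest minimizes smooth strongly convex functions at the accelerated rate. We ask which numerical integrators preserve this rate. To each explicit Runge–Kutta–Nyström integrator we attach a number $\sigma^\star$, computed from its coefficients. If $\sigma^\star<0$ and the weights are nonnegative, the best tuning of the algorithm takes $\Theta(\sqrt\kappa\log(1/\varepsilon))$ steps, where $\kappa$ is the condition number. If $\sigma^\star>0$, it takes $\Theta(\kappa\log(1/\varepsilon))$ steps. The second case contains every explicit integrator in this class that is symplectic or has order at least two, including leapfrog. The same obstruction extends the non-acceleration theorem for the heavy-ball method to all of these integrators.

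## 1 Introduction

Many optimization algorithms are designed in two stages. One first finds a differential equation whose solutions approach a minimizer quickly, and then replaces it by a numerical scheme. It is natural to expect a more accurate scheme to inherit more of the behavior of the equation. This paper describes a setting in which higher accuracy destroys the convergence rate.

We consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is $\alpha$-strongly convex and $L$-smooth, and we write $\kappa=L/\alpha$. To reduce the optimality gap by a factor $\varepsilon$, gradient descent needs order $\kappa\log(1/\varepsilon)$ gradients. Nesterov's method needs order $\sqrt\kappa\log(1/\varepsilon)$, which is optimal (Nesterov, 2018).

Wang et al. (2026) recently obtained the optimal rate from the Hamiltonian flow
$$\dot X_t=Y_t,\qquad \dot Y_t=-\nabla f(X_t).\tag{HF}$$
They release the flow from rest, run it for a time of order $1/\sqrt\alpha$, and restart from a weighted average of the positions. They prove that the rate survives discretization by the implicit Euler integrator and by the extragradient integrator of Fu and Wibisono (2025). Both are only first-order accurate. The standard integrator for (HF) is leapfrog, which is second-order and symplectic. It behaves similarly in their experiments, and they leave its analysis open. We study the general question:

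> *Which integrators preserve the acceleration of averaged Hamiltonian flow?*

### 1.1 Our contributions

Algorithm 1 is the method of Wang et al. (2026) for strongly convex functions, with an arbitrary integrator $\Psi$.

> **Algorithm 1** (Hamiltonian flow with averaging, discretized by $\Psi$)
>
> **Input:** initial point $x^{(0)}$, step size $\eta>0$, integers $N,K\ge1$.
>
> For $k=1,\dots,K$:
> 1. Run $N$ steps of $\Psi$ from $(x_0,y_0)=(x^{(k-1)},0)$.
> 2. Set $x^{(k)}=x^{\rm avg}:=\sum_{n=1}^N w_nx_n$, where $w_n=\frac{2(N-n+1)}{N(N+1)}$.
>
> **Return** $x^{(K)}$.

We define the *heating coefficient* $\sigma^\star$ of an explicit integrator and show that its sign governs the complexity.

- If $\sigma^\star<0$ and the weights of $\Psi$ are nonnegative, Algorithm 1 is accelerated (Theorem 1).
- If $\sigma^\star>0$, no choice of $(\eta,N)$ improves on gradient descent by more than a constant factor (Theorem 2). With the parameters that work for extragradient, the algorithm can remain forever at a non-optimal point (Lemma 3).
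- If $\sigma^\star>0$, replacing the restarts by constant friction does not help (Theorem 3). Goujaud et al. (2023) proved this for the heavy-ball method, which is the case of symplectic Euler.

| Integrator | Order | $\sigma^\star$ | Steps, divided by $\log(1/\varepsilon)$ |
|---|---|---|---|
| Extragradient | 1 | $-1/2$ | $\Theta(\sqrt\kappa)$ |
| One gradient with look-ahead $\theta$ | 1 | $1/2-\theta$ | $\Theta(\sqrt\kappa)$ if $\theta\ge1/2$, otherwise $\Theta(\kappa)$ |
| Leapfrog | 2 | $1/2$ | $\Theta(\kappa)$ |
| Classical Runge–Kutta | 4 | $1/3$ | $\Theta(\kappa)$ |
| Any with $s$ stages | $\ge2$ | $\ge 1/(2s)$ | $\Theta(\kappa)$ |
| Any symplectic with $s$ stages | any | $\ge1/(2s)$ | $\Theta(\kappa)$ |

Appendix A discusses related work and the origins of our techniques.

## 2 Preliminaries

**Notation.** We write $x^\star$ for the minimizer of $f$ and $\{t\}=t-\lfloor t\rfloor$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on the integrator, but not on $f$, the dimension, or the parameters of Algorithm 1.

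**Assumptions.** We use the following properties of a differentiable $f$.

- $\mathsf A_{\rm cvx}$: $f$ is convex.
- $\mathsf A_{L\text{-sm}}$: $\nabla f$ is $L$-Lipschitz.
- $\mathsf A_{\alpha\text{-qg}}$: $f(x)-f(x^\star)\ge\frac\alpha2\|x-x^\star\|^2$ for all $x$.
- $\mathsf A_{\alpha\text{-sc}}$: $f-\frac\alpha2\|\cdot\|^2$ is convex.

Let $\mathcal F_{\alpha,L}$ be the class of functions, in any finite dimension, that satisfy $\mathsf A_{\alpha\text{-sc}}$ and $\mathsf A_{L\text{-sm}}$. Let $\mathrm{Cost}_\Psi(\kappa,\varepsilon)$ be the least $NK$ over all $(\eta,N,K)$ that guarantee
$$f(x^{(K)})-f(x^\star)\le\varepsilon\,\big(f(x^{(0)})-f(x^\star)\big)$$
for every $f\in\mathcal F_{\alpha,L}$ and every $x^{(0)}$.

We use two known facts.

**Fact 1** (Taylor et al., 2017). *Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a convex $L$-smooth function if and only if, for all $i,j$,*
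$$f_j\ge f_i+\langle g_i,x_j-x_i\rangle+\tfrac1{2L}\|g_i-g_j\|^2.$$

**Fact 2** (Chebyshev). *If $p$ is a real polynomial of degree at most $m$, $0<\mu<\ell$ and $u\ge0$, then*
$$|p(-u)|\le\exp\Big(2m\sqrt{\tfrac{\mu+u}{\ell-\mu}}\Big)\max_{[\mu,\ell]}|p|.$$

### 2.1 Numerical integrators

**Definition 1.** An *explicit integrator* $\Psi$ with $s$ stages is a recursion
$$\begin{aligned}
X_{n,i}&=x_n+c_i\eta y_n-\eta^2\sum_{j<i}a_{ij}g_{n,j},& g_{n,i}&=\nabla f(X_{n,i}),\\
x_{n+1}&=x_n+\eta y_n-\eta^2\sum_i\bar b_ig_{n,i},& y_{n+1}&=y_n-\eta\sum_ib_ig_{n,i},
\end{aligned}\tag{1}$$
with fixed real coefficients and $\sum_ib_i=1$. We call the $b_i$ *weights* and write $\bar B=\sum_i\bar b_i$.

These are the consistent explicit Runge–Kutta–Nyström methods (Hairer et al., 1993). They include all consistent explicit Runge–Kutta methods and kick–drift splittings of (HF). Three examples follow.

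- Leapfrog has $c=(0,1)$, $a_{21}=\frac12$, $\bar b=(\frac12,0)$ and $b=(\frac12,\frac12)$.
- Extragradient has $c=(1,1)$, $a_{21}=1$, $\bar b=(1,0)$ and $b=(0,1)$.
- The *look-ahead integrator* has $s=1$, $c_1=\theta$ and $\bar b_1=b_1=1$. It is symplectic Euler for $\theta=0$, and Nesterov's step with unit momentum for $\theta=1$.

**Definition 2.** Let
$$\sigma_0=1-\bar B-\sum_ib_ic_i,\qquad S(t)=\sum_ib_i\Big(\{c_i-t\}-\frac12\Big).$$
Let $S^\star$ be the supremum of $S(t)$ over all $t$ not congruent to any $c_i$ modulo 1. The *heating coefficient* of $\Psi$ is $\sigma^\star=\sigma_0+S^\star$.

Informally, $\sigma_0$ measures the energy drift on quadratics. The term $S(t)$ is the additional drift when all the curvature met during a step is concentrated at phase $t$ of that step.

**Lemma 1.** *If $\Psi$ is symplectic or has order at least two, then $\sigma^\star\ge\frac1{2s}$.*

*Proof.* Order two requires $\bar B=\sum_ib_ic_i=\frac12$, so $\sigma_0=0$. On $f(x)=x^2/2$, one step is a linear map with determinant $1+\sigma_0\eta^2+O(\eta^4)$, so symplecticity also forces $\sigma_0=0$.

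The function $S$ has period 1 and mean zero. The points $c_i$ cut a period into at most $s$ intervals, of lengths $l_a$, and $S$ has slope $-1$ on each. Hence
$$0=\int_0^1S\le S^\star-\frac12\sum_al_a^2\le S^\star-\frac1{2s}.\qquad\blacksquare$$

**Normalization.** Replacing $f$ by $\eta^2(f-f(x^\star))$ and $y$ by $\eta y$ makes the step size 1 and the minimum 0. The curvature bounds become
$$\mu=\alpha\eta^2,\qquad \ell=L\eta^2.$$
All remaining proofs use this normalization.

## 3 Integrators with a negative heating coefficient

### 3.1 Properties of the energy along the discrete trajectory

Let $H_n=f(x_n)-f(x^\star)+\frac12\|y_n\|^2$. Along a general integrator $H_n$ need not be monotone. When $\sigma^\star<0$, however, its increases cannot accumulate.

**Lemma 2.** *Assume $b_i\ge0$ for all $i$ and $\sigma^\star<0$. There are $c_\Psi,C_\Psi>0$ such that, if $f$ satisfies $\mathsf A_{\rm cvx}$ and $\mathsf A_{L\text{-sm}}$ and $\eta\le c_\Psi/\sqrt L$, then*
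$$H_n\le(1+C_\Psi\eta\sqrt L)\,H_0\qquad\text{for all }n\ge0.$$

*Proof sketch.* We sum the inequalities of Fact 1 over pairs of stage points. The multipliers are the jump rates of a random walk on the stage times $n+c_i$. If the walk has drift $-b_i$ at stage $i$, the terms $\langle g_{n,i},y_n\rangle$ combine into the change in kinetic energy. The squared gradient then has coefficient $\sigma_0$ plus half the second moment of the walk. A nearest-neighbor walk makes this coefficient exactly $\sigma^\star$. The complete proof is in Appendix B.1.

**Remark 1.** For the look-ahead integrator the argument is short. With $\eta=1$ we have $X_n-X_{n-1}=y_n-\theta g_{n-1}$. Put $E_n=f(X_n)+\frac12\|y_{n+1}\|^2-\frac\theta2\|g_n\|^2$. Fact 1 gives
$$E_n-E_{n-1}\le\Big(\frac12-\theta\Big)\|g_n\|^2-\frac12\Big(\frac1\ell-\theta\Big)\|g_n-g_{n-1}\|^2 .$$
Since $E_n=(1+O(\sqrt\ell))H_n$, Lemma 2 and its consequences below also hold in the boundary case $\theta=\frac12$.

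### 3.2 Provable minimization of $\alpha$-strongly convex $f$

With the energy under control, the averaging argument of Wang et al. (2026) applies up to small errors.

**Theorem 1.** *Assume $b_i\ge0$ for all $i$ and $\sigma^\star<0$. There is $c_\Psi>0$ such that, if $f$ satisfies $\mathsf A_{\rm cvx}$, $\mathsf A_{L\text{-sm}}$ and $\mathsf A_{\alpha\text{-qg}}$, then Algorithm 1 with $\eta\le c_\Psi/\sqrt L$ and $N\ge16/(\eta\sqrt\alpha)$ satisfies*
$$f(x^{(K)})-f(x^\star)\le\Big(\frac56\Big)^K\big(f(x^{(0)})-f(x^\star)\big).$$

**Corollary 1.** *For such an integrator, $\mathrm{Cost}_\Psi(\kappa,\varepsilon)=\Theta(\sqrt\kappa\log(1/\varepsilon))$ for $\kappa\ge2$ and $\varepsilon\le\frac12$.*

Both are proved in Appendix B.2.

## 4 Integrators with a positive heating coefficient

In this section the weights may have either sign.

### 4.1 Properties of the average position along the discrete trajectory

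**Lemma 3.** *Assume $\sigma^\star>0$. There is $C_\Psi$ such that, whenever*
$$\min\{L\eta^2,1\}\ge C_\Psi\max\{\alpha\eta^2,1/N\},\tag{2}$$
*there are $f\in\mathcal F_{\alpha,L}$ and $x_0\ne x^\star$ with $x^{\rm avg}=x_0$.*

*Proof sketch.* We replace a quadratic by the maximum of its tangent planes, one for each step of the trajectory. The edges between planes are placed at a phase $t$ with $\sigma_0+S(t)>0$, so the integrator gains energy as it oscillates. We use a band of frequencies, which keeps the trajectory away from its own past. The resulting slack in the convexity inequalities lets us shift the center of the oscillation by a small fraction of its amplitude. Once the amplitude has grown, this shift is large enough to move the average back to $x_0$. Fact 1 then supplies a smooth function. The complete proof is in Appendix C.2.

For large $\kappa$, condition (2) holds at the parameters $\eta=1/\sqrt L$ and $N=\lceil\frac52\sqrt\kappa\rceil$ that Wang et al. (2026) prescribe for extragradient. If $N\eta$ stays of order $1/\sqrt\alpha$, it continues to hold until $\eta$ has been reduced by a factor of order $\sqrt\kappa$.

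### 4.2 Provable non-acceleration on $\alpha$-strongly convex $f$

**Theorem 2.** *If $\sigma^\star>0$, then $\mathrm{Cost}_\Psi(\kappa,\varepsilon)=\Theta(\kappa\log(1/\varepsilon))$ for all $\varepsilon\le\frac12$ and all $\kappa$ above a constant depending on $\Psi$.*

The proof is in Appendix C.3. Together with Lemma 1, it gives the order barrier.

**Corollary 2.** *An explicit integrator for which Algorithm 1 is accelerated has order exactly one and is not symplectic.*

**Remark 2.** Quadratic test problems do not reveal this failure for leapfrog. On $f(x)=\lambda x^2/2$ with $\lambda\eta^2\le1$, it gives $x_n=\cos(n\varphi)x_0$, where $2\sin(\varphi/2)=\eta\sqrt\lambda$. Summation by parts yields $|x^{\rm avg}|\le4|x_0|/(N\eta\sqrt\lambda)$, which gives the accelerated rate.

### 4.3 Friction in place of restarts

The *damped integrator* $\Psi_\beta$ performs one step of $\Psi$ and then multiplies the velocity by $1-\beta$. For symplectic Euler this is the heavy-ball method.

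**Theorem 3.** *Assume $\sigma^\star>0$. There is $C_\Psi$ such that for all $\kappa\ge C_\Psi$, $\eta>0$ and $\beta\in[0,1]$, there are $f\in\mathcal F_{\alpha,L}$ in dimension at most two and an initial state $(x_0,y_0)$ for which $\Psi_\beta$ satisfies*
$$\limsup_{n\to\infty}\|(x_n-x^\star,y_n)\|^{1/n}\ge1-C_\Psi/\kappa .$$

The proof is in Appendix C.4.

## 5 Conclusion

To preserve the acceleration of averaged Hamiltonian flow, an integrator must dissipate enough energy to offset its worst quadrature error on convex functions. Symplectic and higher-order methods have no dissipation at the relevant order, so they lose the entire speedup in the worst case.

Several cases remain open. We do not classify integrators with $\sigma^\star=0$, apart from the one in Remark 1, or those with $\sigma^\star<0$ and a negative weight. Theorem 2 concerns parameters that are the same in every epoch, and its hard instance has dimension growing with $N$. We do not know whether a fixed dimension suffices, or whether varying $(\eta,N)$ between epochs helps.

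# Appendix

## A Additional related works

**Non-acceleration of momentum.** Lessard et al. (2016) found a smooth strongly convex function on which the heavy-ball method with Polyak's tuning cycles. Goujaud et al. (2023) ruled out acceleration for every tuning, and their work is the closest to Section 4. We take from it the idea of realizing a complex exponential orbit on a function built from a polygon. Lemma 3 needs more than a cycle: the trajectory must start at rest, gain energy, and have its starting point as its average.

**Accurate and symplectic discretizations.** Betancourt et al. (2018) advocate symplectic integrators for optimization. Zhang et al. (2018) obtain rates that improve with the order of a Runge–Kutta method, under assumptions on higher derivatives. The preprint arXiv:2612.10227 obtains accelerated rates for damped Verlet under additional regularity, such as analyticity. Our lower bounds concern guarantees in terms of $\alpha$ and $L$ alone, so they do not conflict with these results.

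**Numerical dissipation.** Shi et al. (2022) explain the difference between Nesterov's method and heavy ball through a gradient correction term. Sanz-Serna and Zygalakis (2021) show that consistency with a differential equation is not enough for a scheme to inherit its Lyapunov function. The coefficient $\sigma^\star$ specifies how much correction is needed. The threshold $\theta=\frac12$ is also the limit, as $\kappa\to\infty$, of the look-ahead in the triple momentum method (Van Scoy et al., 2018).

**Techniques.** Summing interpolation inequalities is the standard device of performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017). The function $S$ is the periodic Peano kernel of the quadrature rule $(b_i,c_i)$.

## B Extended discussion of Section 3

### B.1 Proof of Lemma 2

We first construct the multipliers. For stages $i,j$ and $k\in\mathbb Z$, let $J=k+c_j-c_i$. This is the time from stage $(n,i)$ to stage $(n+k,j)$.

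**Lemma 4.** *Assume $b_i\ge0$ for all $i$, and let $\delta>0$. There are numbers $\pi_{ij}(k)\ge0$, finitely many of them nonzero and all positive for $k\in\{0,1\}$, such that*

*(a) $\sum_{j,k}\pi_{ij}(k)=\sum_{j,k}\pi_{ji}(k)$ for every $i$;*

*(b) $\sum_{j,k}\pi_{ij}(k)J=-b_i$ for every $i$;*

*(c) $\frac12\sum_{i,j,k}\pi_{ij}(k)J^2\le S^\star+\delta$.*

*Proof.* List the distinct times $n+c_i$, $n\in\mathbb Z$, as an increasing sequence $(\tau_a)$. Let $B_a$ be the total weight at $\tau_a$, and put
$$l_a=\tau_{a+1}-\tau_a,\qquad v_a=\frac{S^\star-S(\tau_a+)}{l_a}\ge0.$$
Give the jump $\tau_a\to\tau_{a+1}$ rate $v_a$, and the reverse jump rate $1+v_a$. The total rates into and out of $\tau_a$ then agree. Since $S$ has slope $-1$ and jumps by $B_a$ at $\tau_a$, the drift at $\tau_a$ is
$$v_al_a-(1+v_{a-1})l_{a-1}=S(\tau_a-)-S(\tau_a+)=-B_a.$$
Over one period, half the second moment is
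$$\sum_a\Big(\frac12+v_a\Big)l_a^2=\int_0^1(S^\star-S)=S^\star.$$

Divide both the source and the target of each jump among the stages at that time in proportion to their weights, or equally if $B_a=0$. This gives (a), (b), and (c) with $\delta=0$.

Finally, for each pair $(i,j)$, take a finitely supported probability distribution on $\mathbb Z$ that has mean $c_i-c_j$ and charges $0$ and $1$. Adding the same small multiple of each distribution to $\pi_{ij}$ preserves (a) and (b), and costs at most $\delta$ in (c). $\blacksquare$

*Proof of Lemma 2.* Let $\ell$ be small. Since $\|\nabla f\|^2\le2\ell f$, induction over the stages gives
$$\begin{gathered}
g_{n,i}=O(\sqrt{\ell H_n}),\qquad X_{n,i}-x_n=O(\sqrt{H_n}),\qquad H_{n+1}=(1+O(\sqrt\ell))H_n,\\
f(X_{n,i})=f(x_n)+O(\sqrt\ell H_n),\qquad f(x_{n+1})=f(x_n)+O(\sqrt\ell H_n).
\end{gathered}\tag{3}$$
Apply Lemma 4 with $\delta=|\sigma^\star|/2$, and let $M$ bound $|k|$ on the support of $\pi$. By (3), it suffices to bound $H_m$ for $m>M$.

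Fix $n\ge M$. Let $\bar g_n=\sum_ib_ig_{n,i}$, and let $V_n$ be the diameter of the set of stage gradients in steps $n-M,\dots,n+M$. All of these gradients equal $\bar g_n+O(V_n)$. With $A_i=\sum_ja_{ij}$, recursion (1) therefore gives
$$X_{n+k,j}-X_{n,i}=Jy_n-E\,\bar g_n+O(V_n),$$
where
$$\begin{aligned}
E&=\frac{k(k-1)}2+k\bar B+kc_j+A_j-A_i\\
&=\frac{J^2}2+c_iJ+k\Big(\bar B-\frac12\Big)+\frac{c_i^2-c_j^2}2+A_j-A_i .
\end{aligned}$$
By (a) and (b), $\sum\pi k=-1$. It follows that
$$\frac12+\sum\pi E=\sigma_0+\frac12\sum\pi J^2\le\frac{\sigma^\star}2.\tag{4}$$

Fact 1 gives
$$\begin{aligned}
f(X_{n,i})-f(X_{n+k,j})\le{}&-J\langle g_{n,i},y_n\rangle+E\|\bar g_n\|^2\\
&+O(V_n\|\bar g_n\|+V_n^2)-\frac{\|g_{n,i}-g_{n+k,j}\|^2}{2\ell}.
\end{aligned}$$
Sum these inequalities with multipliers $\pi_{ij}(k)$. By (b), the first terms on the right add up to
$$\langle\bar g_n,y_n\rangle=\tfrac12\big(\|y_n\|^2-\|y_{n+1}\|^2+\|\bar g_n\|^2\big).$$
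By (4), the total coefficient of $\|\bar g_n\|^2$ is negative, so Young's inequality absorbs the cross term. Put $R_n=\sum_{i,j}\sum_{k=0}^1\|g_{n,i}-g_{n+k,j}\|^2$. For some $C$ depending only on $\Psi$, we obtain
$$\sum\pi\,\big(f(X_{n,i})-f(X_{n+k,j})\big)+\frac{\|y_{n+1}\|^2-\|y_n\|^2}2\le CV_n^2-\frac{R_n}{C\ell}.\tag{5}$$

Now sum (5) over $M\le n<m$. On the left, (a) lets us replace $f(X_{n,i})$ by $f(X_{n,j})$, after which the sum telescopes. By $\sum\pi k=-1$ and (3), it equals
$$H_m-H_0+O\big(\sqrt\ell\,(H_0+H_m)\big).$$
On the right, $V_n^2=O\big(\sum_{|n'-n|\le M}R_{n'}\big)$. For small $\ell$, the negative terms absorb everything except boundary terms of size $O(\ell(H_0+H_m))$. Thus $H_m-H_0\le O(\sqrt\ell)(H_0+H_m)$, which proves the lemma. $\blacksquare$

### B.2 Proofs of Theorem 1 and Corollary 1

Consider one epoch, so that $H_0=f(x_0)$. Let $\phi_n=\langle x_n-x^\star,y_n\rangle$. By (3), Lemma 2, convexity and $b_i\ge0$,
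$$\begin{aligned}
\phi_{n+1}-\phi_n&=\|y_n\|^2-\sum_ib_i\langle X_{n,i}-x^\star,g_{n,i}\rangle+O(\sqrt\ell H_0)\\
&\le(2+O(\sqrt\ell))H_0-3f(x_{n+1}).
\end{aligned}$$
We have $\phi_0=0$, and quadratic growth gives $|\phi_m|\le H_m/\sqrt\mu\le2H_0/\sqrt\mu$. Hence
$$3\sum_{n=1}^mf(x_n)\le m(2+O(\sqrt\ell))H_0+\frac{2H_0}{\sqrt\mu}.$$
Summing over $m=1,\dots,N$ and applying Jensen's inequality yields
$$f(x^{\rm avg})\le\Big(\frac23+O(\sqrt\ell)+\frac4{3N\sqrt\mu}\Big)f(x_0).$$
Each of the last two terms in the bracket is at most $\frac1{12}$ when $c_\Psi$ is small. This proves Theorem 1 and the upper bound in Corollary 1.

For the lower bound, take $f(x)=\lambda x^2/2$. The output is $p(\lambda)x^{(0)}$, where $p$ is a polynomial of degree at most $sNK$ with $p(0)=1$. Fact 2 with $u=0$ gives $NK=\Omega(\sqrt\kappa\log(1/\varepsilon))$. $\blacksquare$

## C Extended discussion of Section 4

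### C.1 Prescribing the gradients

Fix $t_\star$, not congruent to any $c_i$ modulo 1, such that $\sigma:=\sigma_0+S(t_\star)>0$. Put
$$m_i=\lfloor c_i-t_\star\rfloor,\qquad r_i=c_i-t_\star-m_i-\tfrac12,\qquad M=\max_i|m_i|.$$
Then $\sigma=\frac12-t_\star-\sum_ib_im_i-\bar B$. Fix $\delta>0$ with $|r_i|\le\frac12-4\delta$ for all $i$.

The *label* of stage $(n,i)$ is $n+m_i$. Given vectors $z_k$ and $G_k$, a *formal run* follows the integrator but answers a stage with label $k$ by
$$g_{n,i}=G_k+\mu(X_{n,i}-z_k).\tag{6}$$
We construct formal runs and then show that their answers come from a function. The constructions use a small constant $\epsilon$, unrelated to the target accuracy, and a frequency $h$ satisfying
$$0<h\le\epsilon,\qquad \mu\le\epsilon h^2.\tag{7}$$

**Lemma 5.** *Let $\nu\in\mathbb C$ with $|\nu|\le3h$, and let $\beta=O(h^2)$. For small $\epsilon$, there are $\Gamma(\nu),V(\nu)\in\mathbb C$ such that*
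$$x_n=e^{\nu(n-t_\star-1/2)},\qquad y_n=Ve^{\nu n},\qquad z_k=e^{\nu k},\qquad G_k=\Gamma e^{\nu k}$$
*is a formal run of $\Psi_\beta$. With $k=n+m_i$, it satisfies*
$$\Gamma=-\nu^2-\beta\nu-\sigma\nu^3+O(\epsilon h^3),\qquad V=\nu+O(h^2),$$
$$X_{n,i}-z_k=(r_i\nu+O(h^2))e^{\nu k}.$$

*Proof.* Substitution gives a square linear system for $(\Gamma,V,g_{0,1},\dots,g_{0,s})$, with coefficients analytic in $(\nu,\mu,\beta)$. At the origin it reads $g_{0,i}=\Gamma$, $V=\bar B\Gamma$ and $\Gamma=0$, so it is invertible nearby. Its solution vanishes whenever $\nu=0$. Setting $\mu=0$ therefore changes the solution by $O(\mu|\nu|)=O(\epsilon h^3)$.

For $\mu=0$, elimination gives
$$\Gamma=-\frac{(e^\nu-1)(e^\nu-1+\beta)\,e^{-\nu(t_\star+1/2)}}{(1-\beta)\sum_ib_ie^{\nu m_i}+(e^\nu-1+\beta)\sum_i\bar b_ie^{\nu m_i}}=-\nu^2-\beta\nu-\sigma\nu^3+O(h^4).$$
In particular $g_{0,i}=O(h^2)$. The other two estimates now follow from (1). $\blacksquare$

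We next attach function values to the answers. Work in a real Hilbert space with a self-adjoint operator $I\preceq A\preceq4I$, and write $\langle u,v\rangle_A=\langle u,Av\rangle$. Given vectors $P_k$, define
$$U_k=h^{-2}A^{-1}G_k,\qquad u_k=G_k-\mu z_k,$$
$$q_k(x)=h^2\Big(\langle U_k,x-P_k\rangle_A-\frac12\|U_k\|_A^2\Big)+\frac\mu2\|x-z_k\|^2 .$$
We call $q_k$ the $k$th *piece*. The answer (6) is $\nabla q_k(X_{n,i})$, and $q_k-\frac\mu2\|\cdot\|^2$ is affine with slope $u_k$. For any point $X$, with $D=U_k-U_l$ and $e=X-P_k-U_k$, expansion gives
$$q_k(X)-q_l(X)\ge h^2\Big(\frac12\|D\|_A^2+\langle D,e\rangle_A-\langle U_l,P_k-P_l\rangle_A\Big)-\frac\mu2\|X-z_l\|^2.\tag{8}$$

**Lemma 6.** *Consider a formal run with finitely many distinct states and pieces. Suppose that for every stage point $X$ answered by piece $k$, and every other piece $l$,*
$$q_k(X)-q_l(X)\ge\frac\delta4h^2\|D\|^2,\qquad\|u_k-u_l\|\le5h^2\|D\|.\tag{9}$$
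*Then it is the true run of the integrator on some $f\in\mathcal F_{\mu,\,\mu+50h^2/\delta}$.*

*Proof.* Restrict to a finite-dimensional subspace containing the run and the $u_k$. By (9), the triples $(X,\,u_k,\,q_k(X)-\frac\mu2\|X\|^2)$ satisfy Fact 1 with smoothness $50h^2/\delta$. Add $\frac\mu2\|\cdot\|^2$ to the interpolating function. The result has gradient (6) at every stage point. Since the integrator is explicit, it reproduces the run. $\blacksquare$

### C.2 Proof of Lemma 3

Choose $\omega_1\in(1,2]$ with $\sigma(1-\omega_1^{-2})\le\delta$. We work in $L^2([1,\omega_1])$ with the uniform probability measure, and let $A$ be multiplication by $\omega^2$. For $T\ge0$, define the curve
$$\xi(t)(\omega)=\cos\omega t-T\omega\sin\omega t,\qquad t\ge0.$$
The next lemma, proved in Appendix C.5, says that this curve stays away from its own past.

**Lemma 7.** *For every $T\ge0$ and $\tau>0$,*
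$$\mathrm{sep}(T,\tau):=\inf\big\{\|\xi(t)-r\xi(t')\|:\ t,t'\ge0,\ |t-t'|\ge\tau,\ 0\le r\le1\big\}>0.$$
*If $T>0$, then also $\inf_{t\ge0}\|\xi'(t)\|>0$.*

Let $\chi=\mathrm{sep}(0,1)$. Fix $T\in(0,1]$ with
$$T\le\chi/16,\qquad125\,T^2\le\delta\chi^2/16.\tag{10}$$
These choices depend only on $\Psi$. We then take $\epsilon$ sufficiently small and set
$$h^2=\min\{\epsilon^2,\delta/100\}\cdot\min\{\ell,1\}.$$
If $C_\Psi$ in (2) is large, then (7) holds, $Nh^2\ge1/\epsilon$, and $\mu+50h^2/\delta\le\ell$. All estimates below are uniform in $\omega$, $N$ and the indices.

**Step 1: a formal run whose average is its starting point.** We work separately at each $\omega$. Put
$$\gamma=\sigma h^2/2,\qquad \nu=\gamma+\mathrm ih\omega,\qquad \rho_k=e^{\gamma k}.$$
For $\zeta\in\mathbb C$ and $p\in\mathbb R$, superpose the runs of Lemma 5 with exponents $\nu$ and $\gamma$, taking $\beta=0$:
$$z_k=\mathrm{Re}(\zeta e^{\nu k})+p\rho_k,\qquad G_k=\mathrm{Re}\big(\zeta\Gamma(\nu)e^{\nu k}\big)+p\Gamma(\gamma)\rho_k,\qquad P_k=p\rho_k .$$
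Call this the *exponential run*. By Lemma 5,
$$\Gamma(\nu)=h^2\omega^2\big(1+\sigma(1-\omega^{-2})\,\mathrm ih\omega+O(\epsilon h)\big),\qquad\Gamma(\gamma)=O(\epsilon h^3).\tag{11}$$

The actual run starts at rest from a point $x^\circ$. We number its steps from $n=-n_0$, where $n_0=\lceil T/h\rceil$, and we answer every stage with a negative label by piece 0. We impose three linear equations on $(\zeta,p,x^\circ)$:

- $y_M$ agrees with the exponential run;
- $x_M$ agrees with the exponential run;
- $\sum_{j=1}^Nw_jx_{j-n_0}=x^\circ$, with the exponential formula used for steps $n\ge M$.

All labels are nonnegative from step $M$ on. The first two equations therefore imply that the two runs coincide from that step.

To estimate the coefficients of these equations, let $\zeta,p,x^\circ=O(1)$. Let $g_{\max}$ be the largest absolute answer before step $M$. The stage points there are $O(1+n_0^2g_{\max})$, so (6) gives $g_{\max}\le O(h^2)+O(\epsilon)g_{\max}$. Thus these points are $O(1)$, and their answers equal $h^2(\omega^2\mathrm{Re}\,\zeta+O(\epsilon))$. Consequently
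$$y_M=-h\big(T\omega^2\mathrm{Re}\,\zeta+O(\epsilon)\big),\qquad x_M=x^\circ-\tfrac12T^2\omega^2\mathrm{Re}\,\zeta+O(\epsilon).$$
The exponential run has $y_M=-h(\omega\,\mathrm{Im}\,\zeta+O(\epsilon))$ and $x_M=\mathrm{Re}\,\zeta+p+O(\epsilon)$.

For the third equation, let $\tilde w_j=w_je^{\gamma(j-n_0-t_\star-1/2)}$ and $W=\sum_j\tilde w_j$. Since $\sum_jjw_j\ge N/3$, Jensen's inequality gives $W\ge\frac12e^{\sigma/(6\epsilon)}\ge1/\epsilon$.

The sequence $\tilde w_j$ is unimodal, with its maximum at some $j_\star\ge N-1/\gamma\ge2/\gamma$. Also $\tilde w_{j_\star-m}\ge e^{-\gamma m}\tilde w_{j_\star}$, so $\tilde w_{j_\star}=O(\gamma W)$. Summation by parts gives
$$\sum_j\tilde w_je^{\mathrm ih\omega j}=O(\tilde w_{j_\star}/h)=O(hW).$$
Before step $M$ the two runs differ by $O(1)$. After division by $W$, the third equation therefore reads $p+O(\epsilon)=0$.

Set $\mathrm{Re}\,\zeta=1$. The equations for $(\mathrm{Im}\,\zeta,x^\circ,p)$ are an $O(\epsilon)$ perturbation of the invertible system
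$$\mathrm{Im}\,\zeta=T\omega,\qquad x^\circ-p=1+\tfrac12T^2\omega^2,\qquad p=0.$$
They have an exact solution, continuous in $\omega$, with
$$\zeta=1+\mathrm iT\omega+O(\epsilon),\qquad p=O(\epsilon),\qquad x^\circ=O(1).\tag{12}$$
The first stage point is $x^\circ$, and its answer $h^2(\omega^2+O(\epsilon))$ is nonzero. By Lemma 6, it remains only to verify (9).

**Step 2: separation of the pieces.** For distinct $k,l\ge0$, put
$$\Delta=\max\{\rho_k,\rho_l\}\min\{1,h|k-l|\}.$$
Both $e^{\nu k}-e^{\nu l}$ and $\rho_k-\rho_l$ are $O(\Delta)$. By (11) and (12),
$$D=\rho_k\xi(hk)-\rho_l\xi(hl)+O(\epsilon\Delta),\qquad z_k-z_l=O(\Delta).\tag{13}$$

If $h|k-l|\le\tau\le1$, Taylor's formula gives
$$D=(k-l)h\rho_k\big(\xi'(hk)+O(\tau+\epsilon)\big).$$
Since $\|\xi'\|$ is bounded below, we can fix $\tau$, depending only on $\Psi$, so that for small $\epsilon$ this error is at most $\delta\|\xi'(hk)\|_A$ in the norm $\|\cdot\|_A$. If instead $h|k-l|>\tau$, then
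$$\|D\|\ge(\mathrm{sep}(T,\tau)-O(\epsilon))\max\{\rho_k,\rho_l\}.$$
In both cases, for small $\epsilon$,
$$\|D\|_A\ge(1-\delta)h\rho_k\|\xi'(hk)\|_A,\qquad\Delta=O(\|D\|).\tag{14}$$
The second inequality of (9) follows, because $u_k-u_l=h^2AD+O(\mu\Delta)$.

**Step 3: stages with label $k\ge0$.** Such a stage $(n,i)$ has $n\ge-M$. If $n<M$, its stage point $X$ differs from that of the exponential run by $O(h^2)$, because the runs agree at step $M$ and the intervening answers are $O(h^2)$. So in all cases Lemma 5, (11) and (12) give
$$e=X-P_k-U_k=h\rho_k\Big[\big(r_i-\sigma(1-\omega^{-2})\big)\xi'(hk)+O(\epsilon)\Big].$$
The factor multiplying $\xi'$ is at most $\frac12-3\delta$ in absolute value. With (14), this yields
$$\|e\|_A\le(\tfrac12-2\delta)h\rho_k\|\xi'(hk)\|_A\le(\tfrac12-\delta)\|D\|_A .$$
The first two terms in the bracket of (8) therefore add up to at least $\delta\|D\|_A^2$.

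For the third term, $\gamma|k-l|=O(h^2|k-l|^2)$ gives $\rho_l|\rho_k-\rho_l|=O(\Delta^2)$. Hence $\langle U_l,P_k-P_l\rangle_A=O(\epsilon\Delta^2)$. Finally, $X-z_l=O(\Delta)$, so the last term of (8) is $O(\epsilon h^2\Delta^2)$. Using (14) again,
$$q_k(X)-q_l(X)\ge\frac\delta2h^2\|D\|^2.\tag{15}$$

**Step 4: stages with negative label.** Let $X=X_{n,i}$ with $n<-m_i$. We compare it with $X'=X_{-m_i,i}$, which has label 0. By Step 1,
$$X_{j,i}-X_{j+1,i}=(j+n_0)h^2(\omega^2+O(\epsilon))+O(h^2),\qquad n\le j<-m_i .$$
Over this range, the mean of $j+n_0$ is at least $(n_0-M-1)/2\ge T/(4h)$. Summing gives
$$X=X'+a\,(\omega^2+O(\epsilon)),\qquad a:=h^2\sum_j(j+n_0)\in[0,T^2].$$
Since $q_0-q_l$ is affine,
$$(q_0-q_l)(X)=(q_0-q_l)(X')+a\,\langle u_0-u_l,\ \omega^2+O(\epsilon)\rangle.\tag{16}$$

Suppose first that $t:=hl\le1$. By (13), at every $\omega$,
$$u_0-u_l=h^2\omega^2\big(1-\cos\omega t+T\omega\sin\omega t+O(\epsilon t)\big)>0.$$
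The last term of (16) is then nonnegative.

Suppose instead that $hl>1$, so that $\Delta=\rho_l\ge1$. Since $|\xi|\le\sqrt5$, we have $|u_0-u_l|\le25h^2\Delta$ pointwise. The last term of (16) is therefore at most $125T^2h^2\Delta$ in absolute value. On the other hand,
$$\|D\|\ge(\chi-4T-O(\epsilon))\Delta\ge\chi\Delta/2.$$
By (10), that term is at most $\frac\delta4h^2\|D\|^2$.

In both cases, (15) at $X'$ gives (9) at $X$. Lemma 6 completes the proof. $\blacksquare$

### C.3 Proof of Theorem 2

**Lower bound.** On $f(x)=\lambda x^2/2$, one step is a matrix $\mathsf M(\lambda)$. One epoch multiplies $x_0$ by a polynomial $p_N(\lambda)$ of degree at most $sN$, with $p_N(0)=1$.

*Large steps.* We show that there is $\ell_0\ge1$ such that $\max_{[\mu,\ell]}|p_N|\ge1$ whenever $\ell>\ell_0$ and $\kappa$ is large. Fix a small $u>0$. In the coordinates $(x,y/\sqrt u)$,
$$\mathsf M(-u)=\begin{pmatrix}1&\sqrt u\\ \sqrt u&1\end{pmatrix}+O(u).$$
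Its entries are at least $\sqrt u/2$, and its column sums are at least $1+\sqrt u/2$. Hence
$$p_N(-u)\ge w_N\frac{\sqrt u}2\Big(1+\frac{\sqrt u}2\Big)^{N-1}\ge e^{N\sqrt u/4}$$
for all $N$ above some $N_0$. For these $N$, Fact 2 gives the claim once $\ell$ and $\kappa$ are large. Each of the finitely many remaining polynomials is identically 1 or tends to infinity in absolute value, so the claim holds for them too.

*Long epochs.* We may now assume $\ell\le\ell_0$. For large $\kappa$, we then have $\min\{\ell,1\}\ge\ell/\ell_0\ge C_\Psi\mu$ and $4\mu\le1$. If $N\ell\ge C_\Psi\ell_0$, Lemma 3 gives a non-optimal fixed point.

*Short epochs.* It remains to treat $N\ell=O(1)$. For complex $|\lambda|\le1$, we have $\mathsf M(\lambda)=\mathsf M(0)+O(|\lambda|)$. The matrix $\mathsf M(0)$ fixes $(1,0)^\top$, and $\|\mathsf M(0)^m\|\le m+1$. Expanding the product $\mathsf M(\lambda)^n(1,0)^\top$ therefore gives
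$$|p_N(\lambda)|\le(1+CN|\lambda|)^N\le e^{CN^2|\lambda|}.$$

The function $\log|p_N|$ is subharmonic on the disk $|\lambda|<4\mu$ slit along $[\mu,2\mu]$. The harmonic measure of the slit, seen from 0, is an absolute constant $\varpi>0$. Thus
$$0=\log|p_N(0)|\le\varpi\log\max_{[\mu,2\mu]}|p_N|+4CN^2\mu .$$
Since $N^2\mu=N\cdot N\ell/\kappa=O(N/\kappa)$, some $\lambda\in[\mu,2\mu]$ has $|p_N(\lambda)|\ge e^{-O(N/\kappa)}$. On that quadratic, relative accuracy $\varepsilon$ requires $NK=\Omega(\kappa\log(1/\varepsilon))$.

**Upper bound.** Fix $N$, depending only on $\Psi$, such that
$$\Lambda:=\sum_nw_n\Big(\frac{n(n-1)}2+n\bar B\Big)\ge1.$$
For small $\ell$, every stage gradient in an epoch is $\nabla f(x_0)+O(\ell\|\nabla f(x_0)\|)$. Hence
$$x^{\rm avg}=x_0-\Lambda\nabla f(x_0)+O(\ell\|\nabla f(x_0)\|).$$
Take $\ell$ to be a sufficiently small constant. Smoothness and strong convexity give
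$$f(x^{\rm avg})\le f(x_0)-\tfrac12\|\nabla f(x_0)\|^2\le(1-\ell/\kappa)f(x_0).\qquad\blacksquare$$

### C.4 Proof of Theorem 3

Let $\mathsf M(\lambda)$ now be the matrix of $\Psi_\beta$ on $\lambda x^2/2$. We may assume that its spectral radius is below 1 on $[\mu,\ell]$, since otherwise a quadratic proves the theorem.

Its trace and determinant are then polynomials of degree at most $2s$, bounded by 2 on $[\ell/2,\ell]$. Their derivatives are therefore $O(1/\ell)$ on $[0,\ell]$. The derivatives are also $O(1)$ on $[0,1]$, because the coefficients are bounded. With $\hat\ell=\min\{\ell,1\}$, we get
$$\operatorname{tr}\mathsf M(\mu)=2-\beta+O(\hat\ell/\kappa),\qquad\det\mathsf M(\mu)=1-\beta+O(\hat\ell/\kappa).\tag{17}$$
Let $\beta_0$ be a sufficiently small constant and $C_1$ a sufficiently large one.

*Case 1: $\beta\ge\beta_0\hat\ell$.* By (17), the eigenvalues of $I-\mathsf M(\mu)$ have sum $\beta+O(\hat\ell/\kappa)$ and product $O(\hat\ell/\kappa)$. For large $\kappa$, one of them is $O(1/\kappa)$, as required.

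*Case 2: $\beta<\beta_0\hat\ell$ and $\beta\le C_1\mu$.* The derivative of $\det\mathsf M-\operatorname{tr}\mathsf M$ at 0 is $1-\beta+\beta\bar B\ge\frac12$. This derivative is $O(1/\ell)$, so $\ell=O(1)$ and $\beta=O(1/\kappa)$. By (17), $\det\mathsf M(\mu)=1-O(1/\kappa)$, which bounds the spectral radius from below.

*Case 3: $C_1\mu<\beta<\beta_0\hat\ell$.* Choose an integer $m$ such that $h=2\pi/m$ satisfies $\sigma h^2=\beta(1+O(h))$. By the choice of $\beta_0$ and $C_1$, (7) holds and $\mu+50h^2/\delta\le\ell$. Lemma 5 with $\nu=\mathrm ih$ gives an $m$-periodic formal run in $\mathbb C\cong\mathbb R^2$, with $\Gamma=h^2(1+O(\epsilon h))$.

Take $A=I$ and $P_k=0$. The $U_k$ are the vertices of a regular $m$-gon. For distinct pieces we have
$$\|D\|\ge(1-O(\epsilon))h,\qquad\|e\|\le(|r_i|+O(\epsilon))h\le(\tfrac12-\delta)\|D\|.$$
Both $X-z_l$ and $z_k-z_l$ are $O(\|D\|)$, so (7) and (8) give (9). By Lemma 6, $\Psi_\beta$ has a nonconstant cycle on some $f\in\mathcal F_{\mu,\ell}$ in the plane. $\blacksquare$

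### C.5 Proof of Lemma 7

For fixed $t$, the function $\xi(t)$ is entire in $\omega$, with expansion
$$\xi(t)=1-\big(\tfrac12t^2+Tt\big)\omega^2+O(\omega^4).$$
Hence $\xi(t)-r\xi(t')$ cannot vanish identically on $[1,\omega_1]$ when $t\ne t'$. The same holds for $\xi(t)$, and for $\xi'(t)$ when $T>0$. By compactness, it remains to consider sequences along which $t+t'\to\infty$.

Along such a sequence, the Riemann–Lebesgue lemma gives
$$\langle\xi(t),\xi(t')\rangle=\frac12\int(1+T^2\omega^2)\cos(\omega(t-t'))+o(1),$$
where integrals are taken against the uniform probability measure. It also shows that $\|\xi(t)\|$ and $\|\xi'(t)\|$ have positive limits as $t\to\infty$. Thus $\|\xi\|$ is bounded below, and so is $\|\xi'\|$ when $T>0$.

If one of $t,t'$ stays bounded, the inner product tends to zero, and the lower bound on $\|\xi(t)\|$ suffices. If both tend to infinity, then
$$\|\xi(t)-r\xi(t')\|^2=\frac12\int(1+T^2\omega^2)\big|1-re^{\mathrm i\omega(t-t')}\big|^2+o(1)\ge\frac12\int\sin^2(\omega(t-t'))+o(1).$$
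The last integral is continuous and positive for $t\ne t'$, and tends to $\frac12$ as $|t-t'|\to\infty$. It is therefore bounded below on $|t-t'|\ge\tau$. $\blacksquare$
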